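# THE EXACT COEFFICIENT CONDITION FOR PREŠIĆ–REICH TYPE CONTRACTIONS IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Prešić–Reich inequality for a mapping of $k$ variables has nonnegative coefficients $\alpha_1,\dots,\alpha_k$ and $\beta_0,\dots,\beta_k$, with sums $A$ and $B$. The known fixed point theorems assume $A+kB<1$. We prove that the inequality forces a fixed point in every complete metric space if and only if
$$A<1\quad\text{and}\quad(1-A)(1-kB)>B\min\Big\{\sum i\alpha_i,\ \sum(k+1-i)\alpha_i\Big\}.$$
The condition is the same for single-valued and closed-valued mappings, and for cone metric spaces over solid cones. The counterexamples come from a metric on a free algebra of terms. For single-valued mappings we also find the exact condition for convergence of the diagonal iteration and, when $A=0$, the exact existence condition on closed convex subsets of Hilbert spaces.

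**KEYWORDS:** Prešić–Reich type contraction; Set-valued mapping; Best constant; Fixed point.

**AMS Subject Classification:** 47H10; 54H25

## 1. Introduction

Let $T$ be a self-mapping of a complete metric space $(X,d)$. Reich [11] unified the theorems of Banach and Kannan [4] by showing that $T$ has a fixed point whenever
$$d(Tx,Ty)\le \alpha\, d(x,y)+\beta_0\,d(x,Tx)+\beta_1\,d(y,Ty)\qquad(x,y\in X)$$
with nonnegative coefficients of sum less than $1$. Nadler [7] carried Banach's theorem over to set-valued mappings, and Prešić carried it over to mappings of several variables.

**Theorem 1.1** ([10]). *Let $X$ be a complete metric space and let $f:X^k\to X$ satisfy*
$$d\big(f(x_0,\dots,x_{k-1}),f(x_1,\dots,x_k)\big)\le\sum_{i=1}^k\alpha_i\,d(x_{i-1},x_i)$$
*for all $x_0,\dots,x_k\in X$, where $\alpha_i\ge0$ and $\sum\alpha_i<1$. Then $f(p,\dots,p)=p$ for exactly one $p\in X$.*

These conditions have a common generalization. Let $f$ map $X^k$ into the nonempty closed subsets of $X$, let $H$ be the Hausdorff distance, and put
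$$Fx=f(x,\dots,x),\qquad D(x)=d(x,Fx).$$
A point $p$ is a *fixed point* of $f$ if $p\in Fp$. The *Prešić–Reich inequality* with coefficients $\alpha_i,\beta_i\ge0$ requires that
$$H\big(f(x_0,\dots,x_{k-1}),f(x_1,\dots,x_k)\big)\le\sum_{i=1}^k\alpha_i\,d(x_{i-1},x_i)+\sum_{i=0}^k\beta_i\,D(x_i)\tag{1.1}$$
for all $x_0,\dots,x_k\in X$. Single-valued mappings are included by identifying points with singletons. Throughout,
$$A=\sum_{i=1}^k\alpha_i,\qquad B=\sum_{i=0}^k\beta_i.$$

Păcurar [9] treated single-valued mappings with $\alpha_i=0$ and $\beta_i=a$, assuming $ak(k+1)<1$. General coefficients were introduced by Malhotra, Shukla and Sen [6], and set-valued mappings were studied by Shukla and Sen [13]. The following is the metric form of the main theorem of Shukla [12], which is proved there in cone metric spaces.

**Theorem 1.2** ([12]). *If $X$ is complete, $f$ satisfies (1.1), and*
$$A+kB<1,\tag{1.2}$$
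*then $f$ has a fixed point.*

Later work has varied the space and the form of the inequality; see [8] and its references. To our knowledge, condition (1.2) itself has not been weakened for general complete metric spaces.

In this paper we determine how far it can be weakened. Put
$$M_+=\sum_{i=1}^k(k+1-i)\alpha_i,\qquad M_-=\sum_{i=1}^k i\alpha_i,\qquad M=\min\{M_+,M_-\}.$$
We show that (1.1) forces a fixed point in all complete metric spaces exactly when
$$A<1\quad\text{and}\quad(1-A)(1-kB)>BM.\tag{1.3}$$
Replacing $M$ by $kA$ in (1.3) gives (1.2). Since $M\le(k+1)A/2$, the admissible range of $B$ is strictly larger whenever $k\ge2$ and $0<A<1$. The gain can approach a factor of $k$. Unlike (1.2), the exact condition depends on how $A$ is distributed among the $\alpha_i$.

Most of the work lies in constructing a fixed point free mapping for every system of coefficients that violates (1.3). We then determine the reach of the iteration $x_{n+1}=Fx_n$, on which the proof in [12] is based, and examine the case $A=0$ in Hilbert spaces.

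## 2. Preliminaries

All spaces are nonempty. For nonempty subsets $U,V$ of a metric space, let
$$d(x,U)=\inf_{u\in U}d(x,u),\qquad H(U,V)=\max\Big\{\sup_{u\in U}d(u,V),\ \sup_{v\in V}d(v,U)\Big\}\in[0,\infty].$$
The distance $H$ satisfies the triangle inequality, and $d(x,V)\le d(x,U)+H(U,V)$.

Define
$$C_1=\sum_{i=0}^k(k-i)\beta_i,\qquad C_2=\sum_{i=0}^k i\beta_i,\qquad C=\min\{C_1,C_2\},$$
so that $C_1+C_2=kB$. The next estimate is the computation used in [12].

**Lemma 2.1.** *If $f$ satisfies (1.1), then for all $x,y\in X$,*
$$H(Fx,Fy)\le A\,d(x,y)+C_1D(x)+C_2D(y).$$

*Proof.* For $t=1,\dots,k$, apply (1.1) to the $(k+1)$-tuple whose last $t$ entries are $y$ and whose other entries are $x$. Add the results. Each $\alpha_i$ multiplies $d(x,y)$ once, and the entry with index $i$ equals $y$ for exactly $i$ values of $t$. □

We use two classical theorems.

**Lemma 2.2** (Tarski [14]). *Every order-preserving self-mapping of a complete lattice has a fixed point.*

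**Lemma 2.3** (Kirszbraun [5], Valentine [15]). *A nonexpansive mapping from a subset of a real Hilbert space into another real Hilbert space has a nonexpansive extension to the whole of the first space.*

Finally, we recall the setting of [12]. Let $E$ be a real Banach space ordered by a closed convex pointed cone with nonempty interior. Write $\preceq$ for the order, and $u\ll v$ if $v-u$ is interior to the cone. A *cone metric* [3] is an $E$-valued function satisfying the metric axioms for $\preceq$. Convergent and Cauchy sequences are defined by the relations $d(x_n,x)\ll c$ and $d(x_n,x_m)\ll c$, for arbitrary $c\gg0$.

In this setting, (1.1) is read with an *$H$-cone metric* [16] on a family of nonempty closed sets containing the values of $f$, and with $D(x)=d_s(x,Fx)$ for a *point-set-cone metric* $d_s$ [12]. Of their axioms we need only the following.

- (C1) $H$ is symmetric, and for $u\in U$ and $c\gg0$ there is $v\in V$ with $d(u,v)\preceq H(U,V)+c$.
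- (C2) $d_s(x,U)\preceq d(x,u)$ for every $u\in U$.

## 3. Main results

**Theorem 3.1.** *Let $k\ge1$ and let $\alpha_1,\dots,\alpha_k,\beta_0,\dots,\beta_k$ be nonnegative. The following statements are equivalent.*

(a) *Condition (1.3) holds.*

(b) *On every complete metric space, every mapping with nonempty closed values that satisfies (1.1) has a fixed point.*

(c) *On every complete metric space, every single-valued mapping that satisfies (1.1) has a fixed point.*

*If (1.3) holds, the fixed point in (c) is unique. From arbitrary initial points, the iteration $x_n=f(x_{n-k},\dots,x_{n-1})$ converges to it geometrically when $M=M_+$, and the iteration $x_n=f(x_{n-1},\dots,x_{n-k})$ does so when $M=M_-$.*

The implication (b)⇒(c) is immediate. We prove (a)⇒(b) in Section 3.1 and (c)⇒(a) in Section 3.2.

### 3.1. Sufficiency

Reversing the arguments of $f$ leaves $F$ unchanged and replaces $\alpha_i,\beta_i$ by $\alpha_{k+1-i},\beta_{k-i}$. We may therefore assume $M=M_+$. Note that (1.3) implies $kB<1$.

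Take any $x_0,\dots,x_{k-1}$, and write $W_n=f(x_{n-k},\dots,x_{n-1})$ for $n\ge k$. Choose $x_k\in W_k$. Then, as in Nadler's argument [7], choose successively $x_{n+1}\in W_{n+1}$ with
$$d(x_n,x_{n+1})\le H(W_n,W_{n+1})+2^{-n}.$$
Put $d_n=d(x_{n-1},x_n)$ and $D_n=D(x_n)$. For $n\ge k$, (1.1) gives
$$d_{n+1}\le\sum_{i=1}^k\alpha_i\,d_{n-k+i}+\sum_{i=0}^k\beta_i\,D_{n-k+i}+2^{-n}.\tag{3.1}$$

Since $x_n\in W_n$, we have $D_n\le H(W_n,Fx_n)$. Apply (1.1) to the tuples $(x_{\min\{n-k+t+i,\,n\}})_{i=0}^k$ for $t=0,\dots,k-1$, and add. This yields
$$D_n\le\sum_{i=1}^k\alpha_i\sum_{j=i}^k d_{n-k+j}+\sum_{t=0}^{k-1}\sum_{i=0}^k\beta_i\,D_{\min\{n-k+t+i,\,n\}}.\tag{3.2}$$
The coefficients in the two double sums add up to $M$ and $kB$, respectively.

By (1.3), there is $z\in(1,2)$ such that $\zeta=z^{k+1}$ satisfies
$$\zeta A<1,\qquad(1-\zeta A)(1-\zeta kB)>\zeta^2BM.\tag{3.3}$$
Let $S_N=\sum_{n=1}^Nz^nd_n$ and $U_N=\sum_{n=0}^Nz^nD_n$. Multiply (3.1) by $z^{n+1}$ and sum over $k\le n<N$. Multiply (3.2) by $z^n$ and sum over $k\le n\le N$. For some $c$ independent of $N$, we obtain
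$$(1-\zeta A)S_N\le c+\zeta B\,U_N,\qquad(1-\zeta kB)U_N\le c+\zeta M\,S_N.$$
By (3.3), both $S_N$ and $U_N$ are bounded. Hence $D_n\to0$, and $(x_n)$ converges to a point $p$ with $d(x_n,p)=O(z^{-n})$.

Lemma 2.1 now gives
$$D(p)\le d(p,x_n)+D_n+H(Fx_n,Fp)\le(1+A)\,d(p,x_n)+(1+C_1)D_n+C_2D(p).$$
As $C_2\le kB<1$, it follows that $D(p)=0$. The set $Fp$ is closed, so $p\in Fp$.

If $f$ is single-valued, $(x_n)$ is the iteration in the theorem. Two fixed points $p,p'$ then satisfy $d(p,p')\le A\,d(p,p')$ by Lemma 2.1, so they coincide. □

### 3.2. Necessity

Suppose that (1.3) fails. If $A\ge1$, the mapping $f(x_1,\dots,x_k)=1+A^{-1}\sum\alpha_ix_i$ on $\mathbb R$ satisfies (1.1) and has no fixed point.

Assume from now on that $A<1$. Then $B>0$. Put
$$e=\frac B{1-A},\qquad R=ke.$$
The failure of (1.3) says that $kB+Me\ge1$. Since $e=B+Ae$ and $M\le kA$,
$$R\ge kB+Me\ge1.\tag{3.4}$$
We shall construct a complete metric space and a single-valued mapping such that
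$$d\big(f(x_0,\dots,x_{k-1}),f(x_1,\dots,x_k)\big)\le B+\sum_{i=1}^k\alpha_i\,d(x_{i-1},x_i)\tag{3.5}$$
and
$$D(x)\ge kB+Me\quad\text{for every }x.\tag{3.6}$$
By (3.4), such a mapping satisfies (1.1) and has no fixed point.

**The space and the mapping.** Let $X$ be the set of finite formal terms generated by two rules: a symbol $o$ is a term, and $\langle w\rangle$ is a term whenever $w=(w_1,\dots,w_k)$ is a $k$-tuple of terms. Define
$$f(w)=\langle w\rangle.$$
We call elements of $X^k$ *words* and their entries *letters*. Each term $x\ne o$ equals $\langle w\rangle$ for exactly one word $w$, the *word of $x$*. Since terms are finite, **a term is never a letter of its own word**.

**The metric.** A *left shift* replaces a word $u$ by $(u_2,\dots,u_k,y)$, and a *right shift* replaces it by $(y,u_1,\dots,u_{k-1})$, where $y\in X$ is arbitrary. A *walk* with $n\ge0$ steps is a sequence of words $u^0,\dots,u^n$ in which each step is a shift with a specified direction. For a pseudometric $\rho$ on $X$, its *cost* is
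$$nB+\sum_{l=1}^k\alpha_l\sum_{t=1}^n\rho(u_l^{t-1},u_l^t).$$

Define a symmetric function $\Lambda\rho$ by $\Lambda\rho(o,o)=0$, by $\Lambda\rho(o,x)=R$ for $x\ne o$, and by
$$\Lambda\rho(\langle v\rangle,\langle w\rangle)=\min\big\{R,\ \inf\{\text{cost of a walk from }v\text{ to }w\}\big\}.$$
Walks can be reversed and concatenated, so $\Lambda\rho$ is a pseudometric bounded by $R$. Such pseudometrics form a complete lattice, with pointwise suprema, and $\Lambda$ preserves order. By Lemma 2.2 there is a pseudometric $d$ with $\Lambda d=d$. All costs below refer to $d$.

Distinct points are at distance at least $B$, so $d$ is a complete metric. Walks with one step give (3.5). It remains to prove (3.6). This requires a lower bound for the cost of arbitrary walks, including those that change direction many times.

**Tokens.** Regard the letters of the current word as written on $k$ tokens in positions $1,\dots,k$. A left shift discards the token in position $1$, moves the others one place to the left, and inserts a new token in position $k$. A right shift is the mirror image. A token keeps its letter, and a discarded token never returns. Two tokens keep their relative position while both are present. The tokens present at time $0$ are called *initial*.

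For a walk and times $s\le t$, and for a word $w$ and positions $l,m$, put
$$L_l[s,t]=\sum_{h=s+1}^t d(u_l^{h-1},u_l^h),\qquad V_w(l,m)=\sum_{j=\min\{l,m\}}^{\max\{l,m\}-1}d(w_j,w_{j+1}).$$
Thus a walk with $n$ steps costs $nB+\sum_l\alpha_lL_l[0,n]$.

Numbering the positions from right to left, and renumbering the $\alpha_l$ accordingly, exchanges the two kinds of shift and preserves $M$ and all costs. This is the symmetry invoked below.

**Lemma 3.2.** *Suppose a walk starts at $v$, and the token initially in position $m$ is in position $l$ at time $\sigma$. Then $L_l[0,\sigma]\ge V_v(l,m)$.*

*Proof.* By symmetry, assume $l\le m$. For $0\le h\le m-l$, let $s_h$ be the first time at which this token is in position $m-h$. Then $0=s_0<s_1<\dots<s_{m-l}\le\sigma$.

Up to time $s_h$, the token stays in positions between $m-h$ and $k$. The token initially in position $l+h$ travels $m-l-h$ places to its left. It is therefore still present at time $s_h$, and is then in position $l$. Hence $u_l^{s_h}=v_{l+h}$ for each $h$, and the triangle inequality gives the result. □

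**Lemma 3.3.** *Suppose a walk starts at $v$. Let $Y$ be a noninitial token, with letter $y$, that is present at the end of the walk. Suppose $Y$ is in position $l$ at time $t_l$, for each $l=1,\dots,k$. Then there is a position $m$ such that*
$$L_l[0,t_l]\ge V_v(l,m)+d(v_m,y)\qquad(l=1,\dots,k).$$

*Proof.* No token lies to the left of $Y$ at time $t_1$, and none lies to its right at time $t_k$. Hence no initial token survives to the end. Let $Z$ be the last initial token to be discarded, and let $m$ be its initial position.

If $m>1$, the initial left neighbour of $Z$ is discarded before $Z$. This can happen only through a left shift that puts $Z$ in position $1$. So $Z$ visits position $1$ in every case, and likewise it visits position $k$. It therefore visits every position $l$. Let $\sigma_l$ be the first time it does so.

We claim that $\sigma_l\le t_l$. This is clear if $Z$ has been discarded by time $t_l$. Otherwise, assume by symmetry that $Z$ lies to the left of $Y$. Once $Y$ has entered, it stays to the end, and so $Z$ cannot be in position $k$ again. Thus $\sigma_k<t_l$. At time $t_l$ the position of $Z$ is less than $l$, so $Z$ has already visited position $l$. This proves the claim.

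Lemma 3.2 gives $L_l[0,\sigma_l]\ge V_v(l,m)$. The triangle inequality gives $L_l[\sigma_l,t_l]\ge d(v_m,y)$. Adding these completes the proof. □

For $x=\langle w\rangle$, define
$$q(x)=\min_{1\le m\le k}\ \sum_{l=1}^k\alpha_l\big[V_w(l,m)+d(w_m,x)\big].$$

**Lemma 3.4.** *Let $y\ne o$, and consider a walk with $n$ steps from the word of $y$ to a word $w$ with $w_i=y$. If the token that ends in position $i$ visits position $k$, then*
$$\sum_{l=1}^k\alpha_lL_l[0,n]\ge q(y)+\sum_{l>i}\alpha_lV_w(i,l)-\sum_{l<i}\alpha_lV_w(i,l).$$

*Proof.* Call this token $Y$. It is not initial, because $y$ is not a letter of its own word.

For each $l\ge i$, there is a time $t_l\le n$ at which $Y$ is in position $l$. Lemma 3.2, applied to the walk run backwards, gives $L_l[t_l,n]\ge V_w(i,l)$. Thus
$$L_l[0,n]\ge L_l[0,t_l]+V_w(i,l)\qquad(l\ge i).$$

Now prolong the walk by $i-1$ left shifts, inserting arbitrary letters. For $l<i$, the token $Y$ is in position $l$ at time $t_l=n+i-l$. From time $n$ to time $t_l$, that position displays $w_l,w_{l+1},\dots,w_i$. Thus
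$$L_l[0,n]=L_l[0,t_l]-V_w(i,l)\qquad(l<i).$$

Lemma 3.3, applied to the prolonged walk, gives $\sum_l\alpha_lL_l[0,t_l]\ge q(y)$. The assertion follows by summation. □

The next lemma is the central step.

**Lemma 3.5.** *For every $x\ne o$, we have $q(x)\ge Me$.*

*Proof.* We use induction on the formation of terms. Let $x=\langle w\rangle$, and assume the assertion for every letter of $w$ other than $o$. Fix $m$ and put
$$T_l=V_w(l,m)+d(w_m,x).$$
Then $T_1\ge\dots\ge T_m\le\dots\le T_k$. Suppose, for a contradiction, that
$$\varepsilon:=Me-\sum_l\alpha_lT_l>0.$$
By the definition of $M$, it suffices to show that
$$T_l\ge(k+1-l)e\ \text{ for all }l,\qquad\text{or}\qquad T_l\ge le\ \text{ for all }l.\tag{3.7}$$
Both alternatives hold if $T_m\ge R$, so assume $T_m<R$.

*Step 1: choice of walks.* Since $d(w_m,x)<R$, we have $w_m\ne o$, and there is a walk $\Gamma_m$ from the word of $w_m$ to $w$ of cost at most $T_m+\varepsilon/k$. The token ending in position $m$ is not initial, so it entered in position $k$ or position $1$. By symmetry, assume it entered in position $k$. We prove the first alternative in (3.7).

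Let $j\le m$ be the least index with $T_j<R$. Then $d(w_i,w_{i+1})<R$ for $j\le i<m$, so none of $w_j,\dots,w_m$ equals $o$. For each such $i$, choose a walk from the word of $w_i$ to the word of $w_{i+1}$ of cost at most $d(w_i,w_{i+1})+\varepsilon/k$. Concatenate these walks and append $\Gamma_m$.

For $j\le i\le m$, let $\Gamma_i$ be the final part of the concatenation that begins with the $i$-th of these pieces, at the word of $w_i$. Let $n_i$ be its number of steps. Its cost is at most $T_i+\varepsilon$.

Let $Y_i$ be the token ending in position $i$. It carries the letter $w_i$, so it enters during $\Gamma_i$. Call $i\in\{j,\dots,m\}$ *good* if $Y_i$ visits position $k$. The index $m$ is good.

*Step 2: good indices.* Let $i$ be good. For $l<i$ we have $-V_w(i,l)=T_i-T_l$, and for $l>i$ we have $V_w(i,l)\ge T_i-T_l$. Lemma 3.4, applied to $\Gamma_i$, and the induction hypothesis give
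$$T_i+\varepsilon\ \ge\ n_iB+Me+\sum_l\alpha_l(T_i-T_l)\ =\ n_iB+AT_i+\varepsilon.$$
Consequently,
$$T_i\ge n_ie.\tag{3.8}$$
The token $Y_i$ needs one step to enter and at least $k-i$ further steps to go from position $k$ to position $i$. Hence $T_i\ge(k+1-i)e$.

*Step 3: the remaining indices.* For $l>m$,
$$T_l\ge T_m\ge(k+1-m)e\ge(k+1-l)e.$$
Let $r\ge j$ be the least index such that $r,\dots,m$ are all good. Only the indices $l<r$ remain. If $r=j$, they satisfy $T_l\ge R=ke$.

Suppose $r>j$. Then $Y_{r-1}$ never visits position $k$, so it entered in position $1$ by a right shift. Let $Z$ be the token that was in position $1$ just before this shift; it becomes the right neighbour of $Y_{r-1}$. Discarding $Z$ while keeping $Y_{r-1}$ would put $Y_{r-1}$ in position $k$. Hence $Z$ survives to the end, and $Z=Y_r$.

Thus $Y_r$ enters during $\Gamma_r$ and visits both position $1$ and position $k$. This forces $n_r\ge k$. By (3.8), $T_l\ge T_r\ge ke$ for every $l<r$, and (3.7) follows. □

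*Completion of the proof of Theorem 3.1.* We have $D(o)=R$. Let $x\ne o$, and take any walk from the word of $x$ to $w=(x,\dots,x)$. None of its final tokens is initial, so it has at least $k$ steps. Lemma 3.4 applies with $i=k$, and $V_w$ vanishes identically. By Lemma 3.5, the cost of the walk is at least
$$kB+q(x)\ge kB+Me.$$
Together with (3.4), this proves (3.6). Hence (c) fails whenever (1.3) fails. □

### 3.3. Consequences and further results

We first return to the setting of [12]. The passage from a cone metric to a metric is the scalarization used by Du [1].

**Corollary 3.6.** *In complete cone metric spaces over cones with nonempty interior, Theorem 3.1 of [12] remains true when (1.2) is replaced by (1.3). It is false for every system of nonnegative coefficients that violates (1.3).*

*Proof.* Fix $\omega\gg0$ and put $N(v)=\inf\{t\ge0:v\preceq t\omega\}$. The functional $N$ is finite, monotone and sublinear, and $v\preceq N(v)\omega$. Hence $\rho=N\circ d$ is a metric. For each $c\gg0$ we have $t\omega\ll c$ for small $t>0$, so $\rho$ and $d$ have the same convergent and Cauchy sequences.

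Write $H_\rho$ for the Hausdorff distance of $\rho$. By (C1) and (C2),
$$H_\rho(U,V)\le N(H(U,V)),\qquad N(d_s(x,U))\le\rho(x,U).$$
Applying $N$ to the cone form of (1.1) therefore gives its metric form with the same coefficients, and Theorem 3.1 applies. The counterexamples of Section 3.2 belong to the setting of [12], with $E=\mathbb R$ and the family of singletons. □

**Corollary 3.7.** *Suppose $\alpha_j=\alpha\in[0,1)$ for one index $j$, and all other $\alpha_i$ vanish. Then (1.1) forces a fixed point in all complete metric spaces if and only if*
$$B<\frac{1-\alpha}{k(1-\alpha)+\alpha\min\{j,k+1-j\}}.$$
*In particular, the Prešić–Kannan condition $ak(k+1)<1$ of [9, 12] is exact.*

*Proof.* Here $M=\alpha\min\{j,k+1-j\}$. For the last assertion, take $\alpha=0$ and $B=(k+1)a$. □

For $j=1$ or $j=k$, the ratio of this bound to the bound $(1-\alpha)/k$ in (1.2) tends to $k$ as $\alpha\to1$.

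**Example 3.8.** Let $k\ge2$, $X=\mathbb R$ and $f(x_1,\dots,x_k)=-(x_1+\dots+x_k)/k$. Then $Fx=-x$ and $D(x)=2|x|$. The left side of (1.1) is
$$\frac{|x_0-x_k|}k\le\frac1{2k}\sum_{i=1}^k|x_{i-1}-x_i|+\frac{D(x_0)+D(x_k)}{4k}.$$
For these coefficients, $A=kB=\frac12$ and $BM=\frac{k+1}{8k}<\frac14$, so (1.3) holds. On the other hand, Lemma 2.1 with $x=1$, $y=-1$ shows that every system of coefficients valid for $f$ has $A+kB\ge1$. Thus Theorem 1.2 does not apply to $f$ with any coefficients.

In this example the diagonal iteration oscillates. The next theorem says exactly when that iteration is guaranteed to work.

**Theorem 3.9.** *For given nonnegative coefficients, the following statements are equivalent.*

(a) *Condition (1.3) holds and $A+2C<1$.*

(b) *For every single-valued mapping satisfying (1.1) on a complete metric space, every sequence $x_{n+1}=Fx_n$ converges to a fixed point.*

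*Proof.* Assume (a), and let $p$ be the fixed point. Applying Lemma 2.1 to $(x,p)$ and to $(p,x)$ gives
$$d(Fx,p)\le A\,d(x,p)+C\,D(x)\le(A+C)\,d(x,p)+C\,d(Fx,p).$$
Since $0\le(A+C)/(1-C)<1$, statement (b) follows.

Conversely, (b) implies (1.3) by Theorem 3.1. Suppose that $A<1\le A+2C$. We construct an orbit of period two.

Consider walks on $\{0,1\}^k$. Give a step between $(\xi_0,\dots,\xi_{k-1})$ and $(\xi_1,\dots,\xi_k)$ the length $\sum_i\beta_i\xi_i$. Let $\gamma(\xi)$ be the infimum of the lengths of walks from $\xi$ to $(0,\dots,0)$. We claim that
$$\gamma_1:=\gamma(1,\dots,1)\ge C.\tag{3.9}$$

A token carrying $1$ contributes $\beta_i$ when it moves between positions $i$ and $i+1$; here a discarded token moves to position $0$ or $k+1$. We count only the contributions of initial tokens. Put $\varphi(l)=\sum_{i<l}\beta_i$ and, for $0\le b\le k$,
$$\lambda_b=\frac{bC_1}k-\sum_{l=1}^b\varphi(l),\qquad \mu_b=\frac{bC_2}k-\sum_{l=1}^b\big(B-\varphi(k+1-l)\big).$$
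Since $\varphi$ is nondecreasing and $\sum_{l=1}^k\varphi(l)=C_1$, these numbers are nonnegative and vanish for $b=0$ and $b=k$.

The surviving initial tokens form a block, whose size must decrease from $k$ to $0$. The contributions are as follows.

- Reducing the size from $b$ to $b-1$ at the left end contributes $\varphi(b)=C_1/k+\lambda_{b-1}-\lambda_b$.
- Doing so at the right end contributes $B-\varphi(k+1-b)=C_2/k+\mu_{b-1}-\mu_b$.
- Moving a block of size $b$ from one end to the other contributes at least $\sum_{l=1}^b[\varphi(k+1-l)-\varphi(l)]=\lambda_b+\mu_b$.

Add the contributions of the $k$ reductions. If two successive reductions occur at the same end, their common term $\lambda_b$ or $\mu_b$ cancels. Otherwise they leave $\pm(\lambda_b-\mu_b)$, which is compensated by the intervening move. The total is at least $C$, proving (3.9).

For $w\in\mathbb R^k$, let $\xi^+(w)$ and $\xi^-(w)$ be the indicator words of the entries equal to $1$ and to $-1$. Define
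$$f(w)=-\sum_{i=1}^k\alpha_iw_i-\frac{1-A}{\gamma_1}\big[\gamma(\xi^+(w))-\gamma(\xi^-(w))\big].$$
Then $F(\pm1)=\mp1$ and $D(\pm1)=2$. In one step, $\gamma$ changes by at most the length of that step. Also, $(1-A)/\gamma_1\le2$ by (3.9). Hence $f$ satisfies (1.1), while the orbit of $1$ under $F$ does not converge. □

If $C_1=C_2$, for instance when all $\beta_i$ are equal, then (a) reduces to (1.2). For such coefficients, (1.2) is precisely the limit of the diagonal method.

Our last result shows that, for $A=0$, Hilbert space geometry raises the threshold for single-valued mappings on convex sets, but not for set-valued ones. The factor $\sqrt2$ comes from the classical fact that pairwise intersecting balls in a Hilbert space have a common point once their radii are multiplied by $\sqrt2$; compare the expansion constants of Grünbaum [2].

**Theorem 3.10.** *Suppose that all $\alpha_i$ vanish.*

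(i) *Every single-valued mapping $f:K^k\to K$ satisfying (1.1), on every nonempty closed convex subset $K$ of a real Hilbert space, has a fixed point if and only if $kB<\sqrt2$.*

(ii) *If $kB>1$, there are a bounded closed convex set $K\subset\ell^2$ and a mapping from $K^k$ into the nonempty closed convex subsets of $K$ that satisfies (1.1) and has no fixed point.*

*Proof.* (i) Let $kB<\sqrt2$ and put $r_x=kB\,D(x)/2$. Averaging Lemma 2.1 over the two orders of $x,y$ gives
$$\|Fx-Fy\|\le r_x+r_y\le\sqrt{2r_x^2+2r_y^2}.$$
Let $(\delta_x)_{x\in K}$ be the standard basis of $\ell^2(K)$. The assignment $\sqrt2\,r_x\delta_x\mapsto Fx$ is then well defined and nonexpansive. Extend it by Lemma 2.3, and let $p$ be the projection onto $K$ of the image of $0$. We obtain $\|p-Fx\|\le\sqrt2\,r_x$ for all $x\in K$. Taking $x=p$ gives $D(p)\le(kB/\sqrt2)D(p)$, so $p$ is fixed.

Now let $kB\ge\sqrt2$ and $K=\{x\in\ell^2:x_i\ge0,\ \sum x_i\le1\}$. For each $x\in K$, choose an index $i(x)$ with $2x_{i(x)}\le\|x\|^2$. Then $\|x-\delta_{i(x)}\|\ge1$, where $(\delta_i)$ is the standard basis of $\ell^2$. The mapping
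$$f(w)=\frac1k\sum_{l=1}^k\delta_{i(w_l)}$$
has $D\ge1$, and the left side of (1.1) is at most $\sqrt2/k\le B$.

(ii) Choose an integer $N\ge2$ with $\sqrt{1+1/N}\le kB(1-1/N)$, and put
$$K=\Big\{x\in\ell^2:0\le x_i\le1,\ \sum x_i\le N\Big\},\qquad G_i=\{x\in K:x_i=1\}.$$
These sets are convex and weakly compact. Given $x\in K$, multiply it by $1-1/N$ and replace its $i$-th coordinate by $1$. The resulting point lies in $G_i$, at distance at most $\sqrt{1+1/N}$ from $x$. Hence $H(G_i,G_j)\le\sqrt{1+1/N}$.

For each $x\in K$, choose $i(x)$ with $x_{i(x)}\le1/N$, and define the Minkowski average
$$f(w)=\frac1k\sum_{l=1}^kG_{i(w_l)}.$$
Its values are nonempty weakly compact convex subsets of $K$. Since $Fx=G_{i(x)}$, we have $D\ge1-1/N$. The left side of (1.1) is at most $\sqrt{1+1/N}/k\le B(1-1/N)$. Thus $f$ satisfies (1.1) and has no fixed point. □
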